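\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{center}
{\Large\textbf{Sharp Eigenvalue Bounds for a Signed Integer Valued\\[3pt] Autoregressive Model Based on Extended Binomial Thinning}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The MESINAR(1) model of Wu and Wang mixes the extended binomial thinning operator $S_{p,\theta}$, with weight $\phi$, and a Skellam innovation. Its autocorrelation function does not involve $\theta$, and we ask what $\theta$ does to the serial dependence. For all $0<p<1$ and $\theta>0$, the thinning operator is shown to be reversible with simple eigenvalues $1>p>\lambda_2>\lambda_3>\cdots$, and we prove that $p^k<\lambda_k<p^{\lceil k/2\rceil}$ for every $k\ge2$. As $\theta$ varies, $\lambda_k$ takes every value in this interval, and $\lambda_2$ is strictly decreasing in $\theta$. Consequently, in the stationary model with $0<\phi\le1$, the autocovariances of the squares and of the absolute values decay at the exact rate $\phi\lambda_2$, which moves from $\phi p$ down to $\phi p^2$ as $\theta$ grows. The bounds come from a log-convexity property of the bridge of the continuous-time simple random walk.\\
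{\it Key words and phrases}: Extended binomial distribution, Skellam distribution, Pegram's operator, Eigenvalues, Total positivity, Volatility persistence.

\section{Introduction}
Differences of count series take both signs, and several autoregressive models on $\Z$ have been built for them. Kim and Park \cite{KP} and Kachour and Truquet \cite{KT} used signed thinning operators, and Andersson and Karlis \cite{AK} combined signed thinning with Skellam innovations. For such data the dependence between the sizes $|Z_t|$ is also of interest; see the Skellam-GARCH processes of Doukhan et al.\ \cite{DKN}.

Alzaid and Omair \cite{AO12,AO14} introduced the extended binomial thinning operator $S_{p,\theta}$. It is the Skellam case of the construction of Joe \cite{Joe}, in which one summand is sampled given the sum. Wu and Wang \cite{WW} combined it with the mixing operator of Pegram \cite{Peg} and obtained the MESINAR(1) model
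\[
Z_t=(\phi,\delta S_{p,\theta}(Z_{t-1}))*(1-\phi,\varepsilon_t),\qquad \delta=\pm1 .
\]
Here $\theta$ is a free parameter, and between two innovations the same thinning is applied repeatedly with nothing added. The autocorrelation at lag $n$ is $(\phi p\delta)^n$, whatever the value of $\theta$. This raises our question: which dependence does $\theta$ control, and within what limits? The decay of correlations between nonlinear functions of the series is governed by the eigenvalues of $S_{p,\theta}$, so these are what we study.

Eigenvalues of related operators are explicit when the eigenfunctions are orthogonal polynomials. This is so for the Poisson thinning chain (Harremo\"es et al.\ \cite{HJK}) and for the families treated by Diaconis et al.\ \cite{DKS}. It fails here, because the conditional variance of $S_{p,\theta}$ is not a polynomial. For conditional expectations between general partial sums, Dembo et al.\ \cite{DeKS} found the first nontrivial eigenvalue; Chang and Chen \cite{CC} give recent extensions. Johnson \cite{Joh} studied the second one. We have not found earlier results on the spectrum of $S_{p,\theta}$.

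We determine, for each $p$, the exact range of every eigenvalue of $S_{p,\theta}$. One end is the spectrum $1,p,p,p^2,p^2,\ldots$ of signed binomial thinning, and the other is the spectrum $1,p,p^2,p^3,\ldots$ of the Gaussian AR(1) process. Simplicity of the eigenvalues follows from the classical total positivity argument of Gantmacher and Krein (see Pinkus \cite{Pin}). The bounds use logarithmic convexity, a method of Agmon and Nirenberg \cite{AN} that was developed for Gaussian weights by Poon \cite{Poon} and Escauriaza et al.\ \cite{EKPV}. The new ingredient is the exact identity \eqref{key} for the lattice bridge, whose remainder term has a favourable sign on the second half of the bridge.

Section 2 collects definitions and basic properties. Section 3 states the results on eigenvalues and autocovariances. Section 4 evaluates the bounds at the parameter values of \cite{WW}, and Section 5 concludes. The proofs are in the Appendix.

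\section{Definition and Basic Properties}
Throughout, $0<p<1$ and $\theta>0$, and we put
\[
q=1-p,\qquad x=2\sqrt\theta,\qquad y=px .
\]
We write $\iota(m)=m$ and $\Delta f(m)=f(m+1)-2f(m)+f(m-1)$.

\subsection{Skellam Distribution}
The Skellam distribution $PD(\theta_1,\theta_2)$ is the law of the difference of independent Poisson variables with means $\theta_1$ and $\theta_2$. In particular, $PD(r/2,r/2)$ has mass $e^{-r}I_m(r)$ at $m$, where $I_m$ is the modified Bessel function of the first kind. This is the law at time $r$ of the simple random walk on $\Z$ with jump rate one. For $r>0$, $I_m(r)=I_{-m}(r)$ is positive and strictly decreasing in $|m|$, and \cite{Wat}
\begin{equation}\label{bessel}
\sum_{n}I_{m-n}(r)I_n(r')=I_m(r+r'),\qquad I_m'(r)=I_{m\pm1}(r)\pm\frac mr I_m(r).
\end{equation}
We shall use the ratios
\[
W_m(r)=\frac{rI_m'(r)}{I_m(r)},\qquad \Theta_m(r)=\frac{I_{m-1}(r)I_{m+1}(r)}{I_m(r)^2}.
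\]
By \eqref{bessel}, $rI_{m\pm1}(r)/I_m(r)=W_m(r)\mp m$.

\subsection{Extended Binomial Thinning Operator}
The variable $S_{p,\theta}(m)$ has the extended binomial distribution $EB(m,p,\theta)$, that is,
\begin{equation}\label{K}
K(m,n):=P(S_{p,\theta}(m)=n)=\frac{I_n(y)\,I_{m-n}(x-y)}{I_m(x)},\qquad m,n\in\Z .
\end{equation}
We write $Kf(m)=\sum_nK(m,n)f(n)$. Alzaid and Omair \cite{AO14} give the representation
\[
S_{p,\theta}(m)\stackrel d=(\operatorname{sgn}m)\sum_{i=1}^{|m|}Y_i+\sum_{i=1}^{J}(Y_i'-Y_i'').
\]
All variables here are independent, the $Y_i,Y_i',Y_i''$ are Bernoulli$(p)$, and $P(J=j)$ is proportional to $\theta^j/(j!\,(j+|m|)!)$. Since $|m|+2E[J]=W_m(x)$,
\begin{equation}\label{moments}
K\iota(m)=pm,\qquad K\iota^2(m)=p^2m^2+pq\,W_m(x).
\end{equation}
The likelihood ratio of $J$ with respect to Poisson$(\theta)$ is decreasing. Hence, for $a>0$,
\begin{equation}\label{drift}
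E\big[e^{a|S_{p,\theta}(m)|}\big]\le e^{\theta(e^a-1)}(q+pe^a)^{|m|}.
\end{equation}

\subsection{Models and Properties}
Let $0<\phi\le1$, $\delta=\pm1$ and $K_\delta(m,n)=K(m,\delta n)$. The MESINAR(1) process is the Markov chain with transition probabilities
\begin{equation}\label{P}
P(m,n)=\phi K_\delta(m,n)+(1-\phi)\nu(n),
\end{equation}
where $\nu$ is the law of $\varepsilon_t$. In \cite{WW}, $\nu=PD(\theta_1,\theta_2)$. We assume only that $E[e^{2|\varepsilon_t|}]<\infty$.

\begin{prop}
Both $K_1=K$ and $K_{-1}$ are reversible with respect to
\[
\pi(m)=\frac{I_m(x)I_m(y)}{I_0(x+y)},\qquad m\in\Z .
\]
The chain \eqref{P} has a unique stationary distribution $\mu$. It equals $\pi$ if $\phi=1$, and $(1-\phi)\sum_{n\ge0}\phi^n\nu K_\delta^n$ if $\phi<1$. It has full support, and $\sum_m\mu(m)e^{2|m|}<\infty$.
\end{prop}
\begin{proof}
By \eqref{bessel}, $\pi$ has mass one, and it decays faster than any exponential. The product $\pi(m)K_\delta(m,n)$ is proportional to $I_m(y)I_n(y)I_{m-\delta n}(x-y)$, which is symmetric in $m$ and $n$. All entries of $P$ are positive, which gives uniqueness and full support. For $\phi<1$ the stated series solves $\mu=\phi\mu K_\delta+(1-\phi)\nu$. For $V(m)=e^{2|m|}$, \eqref{drift} gives $K_\delta V\le V/2+\text{const}$, so $\nu K_\delta^nV$ is bounded in $n$.
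\end{proof}

\begin{remark}
Start the random walk at $0$ and condition it to be at $0$ at time $x+y$. This bridge has law $\pi$ at both times $y$ and $x$, and $K$ is its backward transition from time $x$ to time $y$.
\end{remark}

\section{Spectrum and Serial Dependence}
We first treat the thinning operator and then the full model.

\subsection{Eigenvalues of the Thinning Operator}
\begin{theorem}\label{T1}
Let $0<p<1$ and $\theta>0$. Then $K$ is a positive trace class operator on $L^2(\pi)$. It has an orthonormal basis of eigenfunctions $f_0,f_1,\ldots$, with eigenvalues $\lambda_k=\lambda_k(p,\theta)$, such that the following hold.

(a) $1=\lambda_0>\lambda_1=p>\lambda_2>\cdots>0$ and $f_k(-m)=(-1)^kf_k(m)$. Moreover, $f_0=1$, $f_1$ is a multiple of $\iota$, and $f_2$ is strictly increasing in $|m|$.

(b) For every $k\ge2$,
\[
p^k<\lambda_k<p^{\lceil k/2\rceil}.
\]

(c) For fixed $p$, $\lambda_k\to p^{\lceil k/2\rceil}$ as $\theta\to0$, and $\sum_k|\lambda_k-p^k|\to0$ as $\theta\to\infty$. For each $k\ge2$, the range of $\theta\mapsto\lambda_k$ is the whole interval $(p^k,p^{\lceil k/2\rceil})$.

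(d) For every $k\ge2$, $\log\lambda_k/\log p$ is strictly increasing in $p$ along each curve on which $(1+p)\sqrt\theta$ is constant.
\end{theorem}
\begin{proof}
See Appendices A.2--A.4.
\end{proof}

The eigenvalue $\lambda_2$ is the largest one with a nonconstant even eigenfunction. For it we can say more.

\begin{theorem}\label{T2}
For fixed $0<p<1$, the map $\theta\mapsto\lambda_2$ is a strictly decreasing bijection from $(0,\infty)$ onto $(p^2,p)$. Moreover,
\begin{equation}\label{l2}
\lambda_2\le p^2+pq\,\gamma(x),\qquad \gamma(x)=1+x\left(\frac{I_2(x)}{I_1(x)}-\frac{I_1(x)}{I_0(x)}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.5.
\end{proof}

\subsection{Autocovariances of the Model}
Let $\mathcal B$ be the Banach space of functions on $\Z$ with norm $\sup_m|g(m)|e^{-|m|}<\infty$. It contains all polynomials.

\begin{theorem}\label{T3}
Let $\{Z_t\}$ be the stationary chain \eqref{P}, with $0<\phi\le1$, $0<p<1$, $\theta>0$ and $E[e^{2|\varepsilon_t|}]<\infty$.

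(a) $P$ is compact on $\mathcal B$. Its nonzero eigenvalues are $1$ and $\phi\delta^k\lambda_k$, $k\ge1$. They are simple, they do not depend on $\nu$, and they determine $(\phi,p,\theta,\delta)$.

(b) Each $f_k$ belongs to $\mathcal B$. For real $g,h\in\mathcal B$ and fixed $j\ge1$, as $n\to\infty$,
\[
\Cov[g(Z_0),h(Z_n)]=\sum_{k=1}^j(\phi\delta^k\lambda_k)^n\langle h,f_k\rangle_\pi\Cov_\mu[g,f_k]+O\big((\phi\lambda_{j+1})^n\big).
\]

(c) If $g,h\in\mathcal B$ are nonconstant nondecreasing functions of $|m|$, then there is $\kappa>0$ such that
\[
\Cov[g(Z_0),h(Z_n)]\sim\kappa\,(\phi\lambda_2)^n,\qquad n\to\infty .
\]
\end{theorem}
\begin{proof}
See Appendix A.6.
\end{proof}

\begin{remark}
Part (c) applies to $Z_t^2$, to $|Z_t|$ and to the indicator of $\{|Z_t|>a\}$, $a\ge0$. Thus $\phi\lambda_2$ measures the persistence of volatility. By Theorem \ref{T2}, $\theta$ can set it to any value in $(\phi p^2,\phi p)$ without changing the autocorrelation function. It always lies strictly between the square and the modulus of the lag one autocorrelation $\phi p\delta$. In particular, the model cannot describe a series whose volatility is more persistent than its level.
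\end{remark}

\section{Numerical Example}
Table 1 applies Theorem \ref{T2} to the four parameter groups simulated in \cite{WW}. It uses $\gamma(4)\approx0.178$ and $\gamma(2\sqrt5)\approx0.152$, and the upper limits are rounded upwards. The column $(\phi p)^2$ is the decay rate for the squares of a Gaussian AR(1) process with the same autocorrelations. In groups 2--4 the true rate is at least five times as large.

\begin{table}[htbp]
\centering
\caption{Decay rates of the autocovariances of $Z_t$ and of $Z_t^2$.}\vspace{0.1in}
\begin{tabular}{ccccc}
\hline
Group & $(\phi,p,\theta,\delta)$ & $\phi p\delta$ & $(\phi p)^2$ & Interval containing $\phi\lambda_2$\\ \hline
1 & $(0.8,0.5,5,1)$ & $0.40$ & $0.1600$ & $(0.200,0.231)$\\
2 & $(0.2,0.4,4,1)$ & $0.08$ & $0.0064$ & $(0.032,0.041)$\\
3 & $(0.2,0.4,5,-1)$ & $-0.08$ & $0.0064$ & $(0.032,0.040)$\\
4 & $(0.2,0.8,5,-1)$ & $-0.16$ & $0.0256$ & $(0.128,0.133)$\\ \hline
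\end{tabular}
\end{table}

\section{Conclusion and Prospect}
We have found the exact range of each eigenvalue of extended binomial thinning. In the MESINAR(1) model, $\theta$ is a parameter of volatility persistence, and the persistence decreases as $\theta$ grows.

We expect every $\lambda_k$ with $k\ge3$ to be decreasing in $\theta$ as well, but we have not proved this. A second problem concerns estimation. The Yule-Walker method of \cite{WW} borrows $p$ and $\theta$ from the likelihood fit, and Theorem \ref{T3} suggests using the autocovariances of $|Z_t|$ for further moment equations.

\appendix
\section{Appendix}
We use three classical facts.
\begin{itemize}
\item {\em Association inequality.} Two nondecreasing functions of a real random variable have nonnegative covariance. The covariance is positive if one is strictly increasing and the other is not almost surely constant.
\item {\em Karlin--McGregor formula} \cite{KM}. Let $P_r$ be the transition function of a birth and death process with bounded rates, and let $m_1<\dots<m_k$ and $n_1<\dots<n_k$. Then $\det[P_r(m_i,n_j)]$ is the probability that independent copies started at the $m_i$ are at the $n_i$ at time $r$ without having met.
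\item {\em Perron--Frobenius theorem} \cite[Section XIII.12]{RS}. If a compact positive semidefinite operator on an $\ell^2$ space has strictly positive entries, then its largest eigenvalue is simple and has a strictly positive eigenvector.
\end{itemize}

\subsection{Properties of Bessel Functions}
For an even function $g$ on $\Z$, call
\[
\frac{g(m+1)-g(m)}{2m+1},\qquad m\ge0,
\]
its {\em slopes}. They are the slopes of $g$ as a function of $m^2$. The facts in the next lemma are essentially known (see \cite{Seg} for double ratios and \cite{HW} for the dependence on $m^2$), and we include short proofs.

\begin{lemma}\label{L1}
Let $r>0$.

(a) $0<\Theta_m(r)<1$, and $\Theta_m(r)$ is strictly increasing in $r$ and in $|m|$.

(b) $\rho_m:=W_m(x)-W_m(y)$ lies in $(0,x^2/2)$ and is strictly decreasing in $|m|$.

(c) The slopes of $m\mapsto W_m(r)$ are positive and nonincreasing.

(d) $e^{-(x-y)}p^{|m|}\le I_m(y)/I_m(x)\le p^{|m|}$.
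\end{lemma}
\begin{proof}
We may take $m\ge0$.

(a) Put $a_N=(r/2)^{2N}/(N!)^2$. The product formula \cite[Section 5.41]{Wat} gives
\begin{equation}\label{product}
I_m(r)^2=\sum_{N\ge m}a_N\binom{2N}{N+m},\qquad
I_{m-1}(r)I_{m+1}(r)=\sum_{N\ge m}a_N\binom{2N}{N+m}\frac N{N+1}.
\end{equation}
So $\Theta_m(r)$ is a weighted mean of $N/(N+1)$. Increasing $r$ multiplies the weights by a strictly increasing function of $N$. So does replacing $m$ by $m+1$, the factor being $(N-m)/(N+m+1)$. Now apply the association inequality.

(b) Bessel's equation gives $rW_m'=r^2+m^2-W_m^2$, and $W_m^2-m^2=r^2\Theta_m$. Hence $\rho_m=\int_y^xr(1-\Theta_m(r))\,dr$, and (a) applies.

(c) Put $v_n(z)=I_n(z)/I_n(r)$ and
\[
E_m(v)=\int_0^r\big(v'(z)^2+(1+m^2/z^2)v(z)^2\big)z\,dz .
\]
For $n\ge1$, Bessel's equation and integration by parts give $E_m(v_n)=W_m(r)+E_m(v_n-v_m)$. Thus $E_m(v_n)\ge W_m(r)$, with equality at $m=n$. Since $E_m(v_n)$ is affine in $m^2$ with a slope $e_n>0$,
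\[
\frac{W_{n+1}(r)-W_n(r)}{2n+1}\le e_n\le\frac{W_n(r)-W_{n-1}(r)}{2n-1}.
\]

(d) Integrate $\frac{d}{dr}\log(r^{-m}I_m(r))=I_{m+1}(r)/I_m(r)\in(0,1)$ from $y$ to $x$.
\end{proof}

\subsection{Proof of Theorem 1(a)}
On $\ell^2(\Z)$ let $(C\psi)_m=(\psi_{m-1}+\psi_{m+1})/2$. Then $C$ is self-adjoint, $\|C\|=1$, and $e^{rC}$ has entries $I_{m-n}(r)$. Put $w_m=I_m(x)I_m(y)$, and let $R$ be the diagonal operator with entries $R_m=I_m(y)/I_m(x)$. The map $f\mapsto\sqrt w f$ is a multiple of a unitary map from $L^2(\pi)$ onto $\ell^2(\Z)$. By \eqref{K}, it carries $K$ to
\begin{equation}\label{A}
A=R^{1/2}e^{(x-y)C}R^{1/2}.
\end{equation}
We have $e^{-(x-y)}R\le A\le e^{x-y}R$. By Lemma \ref{L1}(d), $A$ is positive, injective and of trace class. The numbers $p^{|m|}$, in decreasing order, are $p^{\lceil k/2\rceil}$, $k\ge0$. So the max-min principle gives, for the eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ of $A$,
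\begin{equation}\label{crude}
e^{-2(x-y)}p^{\lceil k/2\rceil}\le\lambda_k\le e^{x-y}p^{\lceil k/2\rceil}.
\end{equation}

Simple random walks on $\Z$ can pass between any two ordered configurations without meeting. By the Karlin--McGregor formula, all minors of $e^{(x-y)C}$, and hence of $A$, are strictly positive. The Perron--Frobenius theorem therefore applies to the $k$th exterior power of $A$ for each $k\ge1$. Its two largest eigenvalues are $\lambda_0\cdots\lambda_{k-2}\lambda_{k-1}$ and $\lambda_0\cdots\lambda_{k-2}\lambda_k$. Hence $\lambda_{k-1}>\lambda_k$, and
\[
D_k=\det[f_{i-1}(m_j)]_{1\le i,j\le k}
\]
has one strict sign on $m_1<\dots<m_k$.

Since $K$ commutes with reflection, $f_i(-m)=\epsilon_if_i(m)$ with $\epsilon_i=\pm1$. Replacing $(m_1,\ldots,m_k)$ by $(-m_k,\ldots,-m_1)$ in $D_k$ gives $\epsilon_0\cdots\epsilon_{k-1}=(-1)^{k(k-1)/2}$. Hence $\epsilon_k=(-1)^k$.

The sign of $D_1$ shows that $f_0$ is not orthogonal to the eigenfunction $1$, so we may take $f_0=1$, and $\lambda_0=1$. The sign of $D_2$ shows that $f_1$ is strictly monotone. It is then not orthogonal to the eigenfunction $\iota$ of \eqref{moments}, so $f_1$ is a multiple of $\iota$ and $\lambda_1=p$. Finally, the sign of $D_3$ allows us to choose $f_2$ strictly convex. Being even, it is strictly increasing in $|m|$. \hfill$\square$

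\subsection{A Log-convexity Lemma}
The constants in \eqref{crude} are useless for large $\theta$. To remove them we vary the parameters with $x+y$ held fixed. Fix $T>0$, and for $u\ge0$ put
\[
x=\frac T{1+e^{-u}},\qquad y=T-x,\qquad\text{so that } p=e^{-u}.
\]
For a real $\psi\in\ell^2(\Z)$ define
\[
\psi^u=e^{(x-T/2)C}\psi,\qquad F^u_m=\frac{\psi^u_m}{I_m(x)},\qquad
Q_u(\psi)=\sum_mw_m(F^u_m)^2=\sum_mR_m(\psi_m^u)^2 .
\]
Then $Q_0(\psi)=\|\psi\|^2$. We call $\psi$ {\em affine} if $F^0_m$ is an affine function of $m$. By \eqref{bessel}, the invertible operator $e^{(x-T/2)C}$ maps $I_m(T/2)$ to $I_m(x)$. It also maps $(I_{m-1}-I_{m+1})(T/2)$ to $(I_{m-1}-I_{m+1})(x)=2mI_m(x)/x$. Hence, for each $u$, $F^u$ is affine if and only if $\psi$ is affine.

\begin{lemma}\label{L2}
For $\psi\ne0$, the function $u\mapsto\log Q_u(\psi)$ is continuous and convex on $[0,\infty)$. It is strictly convex unless $\psi$ is affine.
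\end{lemma}
\begin{proof}
The map $u\mapsto\psi^u$ is continuous in $\ell^2$, each $R_m$ is continuous in $u$, and $0<R_m\le1$. So $Q=Q_u(\psi)$ is positive and continuous.

Now let $u>0$, write $F=F^u$, and let a dot denote $d/du$. The sequence $\psi^u$ is bounded, ratios of Bessel functions of adjacent orders are $O(1+|m|)$, and $R_m\le e^{-u|m|}$. Hence every summand below is bounded by a polynomial in $|m|$ times $e^{-u|m|}$, locally uniformly in $u$. This justifies the termwise differentiations and the summations by parts.

{\em Notation.} Put $s=xy/T$, $\sigma=y/T$ and $\tau=x/T$. Then $\sigma+\tau=1$, $\dot x=s=-\dot y$ and $\dot s=(\sigma-\tau)s$. Define
\[
b_m=\frac s2\frac{I_{m+1}(x)}{I_m(x)},\qquad d_m=\frac s2\frac{I_{m-1}(x)}{I_m(x)},\qquad
\tilde b_m=\frac s2\frac{I_{m+1}(y)}{I_m(y)},\qquad \tilde d_m=\frac s2\frac{I_{m-1}(y)}{I_m(y)}.
\]
By \eqref{bessel},
\begin{equation}\label{lin}
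d_m-b_m=\sigma m,\qquad \tilde d_m-\tilde b_m=\tau m .
\end{equation}
Put $c_m=\alpha_m+\tilde\alpha_m$, where
\begin{align*}
\alpha_m&=\tfrac s2I_{m+1}(x)I_m(y)=w_mb_m=w_{m+1}\tilde d_{m+1},\\
\tilde\alpha_m&=\tfrac s2I_m(x)I_{m+1}(y)=w_m\tilde b_m=w_{m+1}d_{m+1}.
\end{align*}
With $G_m=F_{m+1}-F_m$, let
\[
(MF)_m=b_mG_m-d_mG_{m-1},\qquad(\tilde MF)_m=\tilde b_mG_m-\tilde d_mG_{m-1},\qquad L=M+\tilde M .
\]
Then $w_m(LF)_m=c_mG_m-c_{m-1}G_{m-1}$. We write $\langle\cdot,\cdot\rangle_w$ for the inner product with weights $w_m$.

{\em First derivative.} Since $\dot\psi^u=sC\psi^u$ and $2I_m'=I_{m-1}+I_{m+1}$, we have
\[
\dot F=MF,\qquad \dot w=w(b+d-\tilde b-\tilde d).
\]
Therefore
\begin{equation}\label{first}
\dot Q=2\sum_mc_mF_mF_{m+1}-\sum_m(c_m+c_{m-1})F_m^2=-\sum_mc_mG_m^2=\langle F,LF\rangle_w .
\end{equation}

{\em Second derivative.} Differentiating $-\sum c_mG_m^2$ and summing by parts,
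\begin{equation}\label{second}
\ddot Q=-\sum_m\dot c_mG_m^2+2\langle MF,LF\rangle_w
=\|LF\|_w^2+\|MF\|_w^2-\|\tilde MF\|_w^2-\sum_m\dot c_mG_m^2 .
\end{equation}
From $I_m'(r)=I_{m+1}(r)+\frac mrI_m(r)$ and $I_{m+1}'(r)=I_m(r)-\frac{m+1}rI_{m+1}(r)$ we get
\[
\dot\alpha_m=\frac{s^2}2(w_m-w_{m+1})-(m+\tau)\alpha_m,\qquad
\dot{\tilde\alpha}_m=\frac{s^2}2(w_{m+1}-w_m)+(m+\sigma)\tilde\alpha_m .
\]
Thus $\dot c_m=(m+\sigma)\tilde\alpha_m-(m+\tau)\alpha_m$. Next, the algebraic identity
\[
(bG_m-dG_{m-1})^2=bd\,(G_m-G_{m-1})^2+(b-d)(bG_m^2-dG_{m-1}^2)
\]
and \eqref{lin} give
\begin{align*}
\|MF\|_w^2&=\sum_mw_mb_md_m(\Delta F)_m^2+\sigma\sum_m\big((m+1)\tilde\alpha_m-m\alpha_m\big)G_m^2,\\
\|\tilde MF\|_w^2&=\sum_mw_m\tilde b_m\tilde d_m(\Delta F)_m^2+\tau\sum_m\big((m+1)\alpha_m-m\tilde\alpha_m\big)G_m^2 .
\end{align*}
The two coefficients of $G_m^2$ differ by exactly $\dot c_m$. Hence all the terms in $G_m^2$ cancel in \eqref{second}, and
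\begin{equation}\label{key}
\ddot Q=\|LF\|_w^2+\frac{s^2}4\sum_mw_m\big(\Theta_m(x)-\Theta_m(y)\big)(\Delta F)_m^2 .
\end{equation}
By \eqref{first} and the Cauchy--Schwarz inequality, $\dot Q^2\le Q\|LF\|_w^2$. Since $x>y$, Lemma \ref{L1}(a) gives $\Theta_m(x)>\Theta_m(y)$. So $Q\ddot Q\ge\dot Q^2$, strictly unless $F$ is affine.
\end{proof}

\subsection{Proof of Theorem 1(b)--(d)}
Keep $T$ fixed, and write $\lambda_k(u)$ for the eigenvalues at $u>0$. Let $B=R^{1/2}e^{(x-y)C/2}$. Since $x-T/2=(x-y)/2$, we have $B\psi=\sqrt wF^u$, $Q_u(\psi)=\langle\psi,B^*B\psi\rangle$ and $A=BB^*$. Therefore
\begin{equation}\label{maxmin}
\lambda_k(u)=\max_{\dim H=k+1}\ \min_{\psi\in H,\ \|\psi\|=1}Q_u(\psi),
\end{equation}
where $H$ ranges over subspaces of $\ell^2(\Z)$. The eigenvector of $B^*B$ for $\lambda_k$ is $B^*(\sqrt wf_k)$, and for it $F^u=\lambda_kf_k$. It is not affine when $k\ge2$.

{\em Proof of (d).} Let $k\ge2$ and $0<u<u'$. Let $H$ be spanned by the first $k+1$ eigenvectors of $B^*B$ at $u$. For a unit vector $\psi\in H$ we have $\log Q_0(\psi)=0$, so Lemma \ref{L2} gives
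\[
\frac{\log Q_{u'}(\psi)}{u'}\ge\frac{\log Q_u(\psi)}u\ge\frac{\log\lambda_k(u)}u .
\]
The first inequality is strict unless $\psi$ is affine. The second is strict unless $\psi$ is an eigenvector for $\lambda_k(u)$. So at least one is strict. The unit sphere of $H$ is compact, and \eqref{maxmin} yields $\log\lambda_k(u')/u'>\log\lambda_k(u)/u$. Since $u=-\log p$ and $T=2(1+p)\sqrt\theta$, this is (d).

{\em Upper bound in (b).} By \eqref{crude} and $x-y<T$, we have $\log\lambda_k(u)/u\to-\lceil k/2\rceil$ as $u\to\infty$. This function is strictly increasing, so it stays below its limit. That is, $\lambda_k<p^{\lceil k/2\rceil}$.

{\em Lower bound in (b).} Let $H_k$ consist of the vectors $\psi_m=I_m(T/2)F_m$, where $F$ is a polynomial of degree at most $k$. The operator $C$ is bounded on exponentially weighted spaces, so for such $\psi$ the vector $\psi^u$ decays exponentially, uniformly in $u$. Hence \eqref{first} also holds at $u=0$, as a right derivative.

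At $u=0$, \eqref{product} with $r=T/2$ gives the first of the formulas
\[
w_m=\sum_{N\ge|m|}a_N\binom{2N}{N+m},\qquad c_m=\sum_{N\ge|m|}a_N\binom{2N}{N+m}\frac{N-m}2 .
\]
The second holds because both sides vanish as $m\to\infty$ and satisfy $c_{m-1}-c_m=mw_m$; for the left side this is \eqref{lin}.

The Ehrenfest generator $F\mapsto\frac{N-m}2G_m-\frac{N+m}2G_{m-1}$ on $\{-N,\ldots,N\}$ is self-adjoint for the weights $\binom{2N}{N+m}$. It maps $m^j$ to $-jm^j$ plus terms of lower degree. On polynomials of degree at most $k$, its eigenvalues therefore lie in $[-k,0]$, and
\[
\sum_m\binom{2N}{N+m}\frac{N-m}2G_m^2\le k\sum_m\binom{2N}{N+m}F_m^2 .
\]
Multiplying by $a_N$ and summing over $N$ gives $\dot Q_0\ge-kQ_0$ on $H_k$.

By Lemma \ref{L2}, $Q_u(\psi)\ge e^{-ku}$ for unit vectors $\psi\in H_k$, strictly if $\psi$ is not affine. If $\psi$ is affine, then $\psi\in H_1$, and $Q_u(\psi)\ge e^{-u}>e^{-ku}$ for $k\ge2$. Now \eqref{maxmin} gives $\lambda_k>p^k$.

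{\em Proof of (c).} Fix $p$. The limit as $\theta\to0$ follows from \eqref{crude}. For the other limit we use
\[
\sum_k\lambda_k=\operatorname{tr}A=I_0(qx)\sum_mR_m .
\]
The local limit theorem gives $\sqrt{2\pi x}\,e^{-x}I_m(x)\to e^{-z^2/2}$ when $x\to\infty$ and $m/\sqrt x\to z$. Hence $R_m/R_0\to e^{-qz^2/(2p)}$.

The even sequence $R_m$ is log-concave, because $R_{m-1}R_{m+1}/R_m^2=\Theta_m(y)/\Theta_m(x)<1$. With $m_0=\lceil\sqrt x\rceil$, it follows that $R_m/R_0\le(R_{m_0}/R_0)^{|m|/m_0-1}$ for all $m$. Since $R_{m_0}/R_0\to e^{-q/(2p)}<1$, dominated convergence gives
\[
\sum_mR_m\sim R_0\sqrt{2\pi px/q}.
\]
Also $R_0\sim e^{-qx}/\sqrt p$ and $I_0(qx)\sim e^{qx}/\sqrt{2\pi qx}$. So $\operatorname{tr}A\to1/q=\sum_kp^k$. As $\lambda_k\ge p^k$ for every $k$, we obtain $\sum_k|\lambda_k-p^k|\to0$.

Finally, $x\,\partial_xR_m^{1/2}=-\rho_mR_m^{1/2}/2$, which is $O(p^{|m|/2})$ locally uniformly in $x$ by Lemma \ref{L1}. So $A$ is continuously differentiable in $x$ in operator norm. In particular $\lambda_k$ is continuous in $\theta$, and (b) together with the two limits determines its range. \hfill$\square$

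\subsection{Proof of Theorem 2}
Fix $p$, and write $f_m$ for $f_2(m)$ in this proof.

{\em Step 1: the derivative.} Let $\rho$ be the diagonal operator with entries $\rho_m$. By \eqref{A},
\[
x\,\partial_xA=-\tfrac12(\rho A+A\rho)+(x-y)R^{1/2}Ce^{(x-y)C}R^{1/2}.
\]
Let $I(r)f$ denote the sequence $I_m(r)f_m$. Then $R^{1/2}\sqrt wf=I(y)f$ and $e^{(x-y)C}(I(y)f)=\lambda_2I(x)f$. The first order perturbation formula for the simple eigenvalue $\lambda_2$ gives
\[
\|f\|_w^2\;x\,\partial_x\log\lambda_2=(x-y)\big\langle I(y)f,\,C(I(x)f)\big\rangle-\sum_mw_m\rho_mf_m^2 .
\]
By \eqref{bessel},
\[
r\,C(I(r)f)_m=I_m(r)\Big[W_m(r)\big(f_m+\tfrac12\Delta f_m\big)-\tfrac m2(f_{m+1}-f_{m-1})\Big].
\]
We use this with $r=x$ and, by the symmetry of $C$, with $r=y$. The terms containing $\frac m2$ cancel, and
\begin{equation}\label{deriv}
x\,\partial_x\log\lambda_2=\frac12\sum_m\zeta_m\,\Delta f_m,\qquad\text{where }\zeta_m=\pi(m)\rho_mf_m .
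\end{equation}
All these series converge absolutely, because Step 2 shows that $f_m=O(m^2)$.

{\em Step 2: $f$ is concave as a function of $m^2$.} Let $\mathcal C$ be the set of even functions with nonnegative nonincreasing slopes. Its members are $O(m^2)$. We claim that $K\mathcal C\subset\mathcal C$.

For even $g$ and $m\ge0$,
\[
Kg(m)=\frac{e^{x-y}}{I_m(x)}\sum_{n\ge0}\bar P(m,n)I_n(y)g(n),
\]
where $\bar P$ is the transition matrix over time $x-y$ of the absolute value of the random walk. That is a birth and death process, so all minors of this kernel are nonnegative.

An even $g$ belongs to $\mathcal C$ exactly when $\det[1,g]\ge0$ at all increasing pairs and $\det[1,\iota^2,g]\le0$ at all increasing triples of nonnegative integers. For such $g$, the Cauchy--Binet formula gives
\[
\det[1,Kg]\ge0,\qquad\det[1,K\iota^2,Kg]\le0 .
\]
By \eqref{moments} and Lemma \ref{L1}(c), $K\iota^2$ is a strictly increasing concave function of $m^2$. The two inequalities say that $Kg$ is a nondecreasing concave function of $K\iota^2$. Hence $Kg\in\mathcal C$.

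By Theorem \ref{T1}(a) and the association inequality, $\langle\iota^2,f\rangle_\pi>0$. Since $\iota^2$ is even,
\[
\lambda_2^{-n}\big(K^n\iota^2-\pi(\iota^2)\big)\to\langle\iota^2,f\rangle_\pi\,f
\]
in $L^2(\pi)$, and hence pointwise. Therefore $f\in\mathcal C$. Its slopes $\eta_m$ are nonincreasing, and they are positive by Theorem \ref{T1}(a).

{\em Step 3: the sign.} Summing by parts and using evenness,
\[
-\frac12\sum_{m\in\Z}\zeta_m\Delta f_m=\sum_{m\ge0}(2m+1)(\zeta_{m+1}-\zeta_m)\eta_m .
\]
Consider the partial sums
\[
U_n=\sum_{m=0}^n(2m+1)(\zeta_{m+1}-\zeta_m)=\sum_{|m|\le n}(\zeta_{n+1}-\zeta_m).
\]
Their limit is $U_\infty=-\sum_m\zeta_m=-\Cov_\pi[\rho,f]$. It is positive, because $\rho_m$ strictly decreases and $f_m$ strictly increases in $|m|$. Each $U_n$ is positive too, as the following two cases show.

Case 1: $f_{n+1}\le0$. For $|m|\le n$ we have $f_m<f_{n+1}\le0$ and $\pi(m)\rho_m>\pi(n+1)\rho_{n+1}>0$. So $\zeta_m<\zeta_{n+1}$, and $U_n>0$.

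Case 2: $f_{n+1}>0$. Then $\zeta_m>0$ for all $|m|>n$, so $U_n>-\sum_{|m|\le n}\zeta_m>U_\infty>0$.

By Abel summation,
\[
-\frac12\sum_m\zeta_m\Delta f_m=\sum_{n\ge0}U_n(\eta_n-\eta_{n+1})+U_\infty\lim_n\eta_n>0,
\]
since the weights on the right are nonnegative with total $\eta_0>0$. By \eqref{deriv}, $\lambda_2$ is strictly decreasing in $\theta$. Its range is given by Theorem \ref{T1}(c).

{\em Step 4: the bound \eqref{l2}.} Note that $\gamma(x)=W_1(x)-W_0(x)$. By Lemma \ref{L1}(c), $\gamma(x)m^2-W_m(x)$ is nondecreasing in $|m|$, so its inner product with $f$ is nonnegative. Now \eqref{moments} gives
\[
\lambda_2\langle\iota^2,f\rangle_\pi=\langle K\iota^2,f\rangle_\pi\le\big(p^2+pq\,\gamma(x)\big)\langle\iota^2,f\rangle_\pi ,
\]
and we divide by $\langle\iota^2,f\rangle_\pi>0$. \hfill$\square$

\subsection{Proof of Theorem 3}
By parity, $K_\delta f_k=\delta^k\lambda_kf_k$. By \eqref{drift} with $a=1$, and since $q+pe<e$, the operator $K_\delta$ on $\mathcal B$ is the norm limit of its truncations to finitely many rows. So $K_\delta$ and $P$ are compact on $\mathcal B$. The space $\mathcal B$ embeds continuously in $L^2(\pi)$ and in $L^2(\mu)$. In particular, the nonzero eigenvalues of $K_\delta$ on $\mathcal B$ are among the $\delta^k\lambda_k$.

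Take $r>0$ different from all $\lambda_k$. Let $\Pi$ be the Riesz projection of $K_\delta$ on $\mathcal B$ for the eigenvalues of modulus greater than $r$. Its range is a finite-dimensional invariant subspace of a self-adjoint operator on $L^2(\pi)$. It is therefore spanned by some of the $f_k$ with $\lambda_k>r$.

For $h\in\mathcal B$ we have $K_\delta^n(h-\Pi h)=O(r^n)$ in $\mathcal B$. Taking the inner product with $f_k$ shows that $\langle h-\Pi h,f_k\rangle_\pi=0$ whenever $\lambda_k>r$. Since $\langle h,f_k\rangle_\pi\ne0$ for some finitely supported $h$, every such $f_k$ lies in the range of $\Pi$. Thus $f_k\in\mathcal B$ and $\Pi h=\sum_{\lambda_k>r}\langle h,f_k\rangle_\pi f_k$. Choosing $r\in(\lambda_{j+2},\lambda_{j+1})$, we obtain
\begin{equation}\label{expand}
K_\delta^nh=\sum_{k=0}^j(\delta^k\lambda_k)^n\langle h,f_k\rangle_\pi f_k+O(\lambda_{j+1}^n)\qquad\text{in }\mathcal B .
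\end{equation}

(a) The operators $P$ and $\phi K_\delta$ induce the same operator on $\mathcal B$ modulo the constants. So $P$ on $\{h:\mu(h)=0\}$ is similar to $\phi K_\delta$ on $\{h:\pi(h)=0\}$. This gives the list of eigenvalues and their simplicity.

By \eqref{crude}, $(\phi\lambda_k)^{2/k}\to p$ as $k\to\infty$, so the list determines $p$. The eigenvalue $\phi\delta p$ then determines $\phi$ and $\delta$. Finally, $\phi\lambda_2$ determines $\theta$ by Theorem \ref{T2}.

(b) The function $P^nh-\phi^nK_\delta^nh$ is constant. Hence $\Cov[g(Z_0),h(Z_n)]=\phi^n\Cov_\mu[g,K_\delta^nh]$, and we insert \eqref{expand}.

(c) Take $j=2$ in (b). The term $k=1$ vanishes because $h$ is even. The function $f_2$ is strictly increasing in $|m|$, and $\pi$ and $\mu$ have full support. By the association inequality, $\kappa=\langle h,f_2\rangle_\pi\Cov_\mu[g,f_2]>0$. Since $\lambda_3<\lambda_2$, the claim follows. \hfill$\square$

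\end{document}
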